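\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A short proof of the minimax detection boundary\\ for localized signals in inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pohlmann, Werner and Munk determined the sharp boundary $\sqrt{2\sigma^2\log N}$ for detecting one of $N$ candidate signals from indirect data in Gaussian white noise, under a condition on the signs of the correlations between their images. We give a short, self-contained proof of their upper bound, lower bound and boundary, for real and complex spaces at once. The lower bound follows from the identity $\min\{(1-x)^2,1\}=x\min\{x,2\}-2x+1$, $x\ge0$, and bounded convergence. It needs neither a law of large numbers nor a truncation level adapted to the problem. The same identity covers wavelet-vaguelette systems with any mixture of scales.
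\end{abstract}

\textit{Keywords:} Minimax signal detection, statistical inverse problems, second moment method.

\textit{AMS classification numbers:} 62F03, 65J22, 60G15.

\section{Introduction}

In tomography or microscopy, an object is seen only through a noisy transform, and often the first question is whether it differs at all from a known reference. After subtracting the reference, a standard model for the data is
\begin{equation}\label{eq:model}
Y_\sigma=Af+\sigma\xi .
\end{equation}
Here $A:\X\to\Y$ is a known bounded linear operator between real or complex Hilbert spaces, $\xi$ is Gaussian white noise and $\sigma>0$. The possible anomalies come from a dictionary $(u_k)_{k\in I}$ in $\X$ with $Au_k\ne0$, for instance a wavelet system. Given a set $I_\sigma\subseteq I$ of $N_\sigma<\infty$ candidates and an amplitude $\mu_\sigma\ge0$, one tests
\begin{equation}\label{eq:problem}
H_0:f=0\quad\text{against}\quad H_{1,\sigma}:f\in\mathcal F_\sigma(\mu_\sigma):=\left\{\frac{\delta u_k}{\Vert Au_k\Vert_\Y}:k\in I_\sigma,\ |\delta|\ge\mu_\sigma\right\}.
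\end{equation}

\subsection{Aim of the paper}

The main result of Pohlmann, Werner and Munk \cite[Theorems 3.1 and 3.2, Corollary 3.3]{pwm} locates, with the exact constant, the amplitude at which \eqref{eq:problem} becomes solvable. Our aim is a simpler proof of these three statements in their full generality. The separation rates for linear combinations of anomalies in \cite[Section 3.2]{pwm} concern a different testing problem and are not treated here.

The difficulty lies in the lower bound. Let $L$ be the average of $n$ likelihood ratios $L_k=d\Prob_k/d\Prob_0$ of alternatives, and let $\gamma$ be the minimax sum of error probabilities. The usual $\chi^2$ bound is
\[
4(1-\gamma)^2\le\frac1n\sum_k\E_k[L]-1 .
\]
For orthogonal signals it misses the boundary by a factor $\sqrt2$, see \cite[Section 4.1]{abdl}. We observe that, if the factor $4$ is given up, $L$ may be capped at $2$ without any error term:
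\begin{equation}\label{eq:intro}
(1-\gamma)^2\le\frac1n\sum_k\E_k\bigl[\min\{L,2\}\bigr]-1 .
\end{equation}
Under $\Prob_k$, the summand $L_k/n$ of $L$ tends to zero in probability below the boundary, and the other summands have total mean at most $1$. So the right-hand side vanishes in the limit.

\subsection{Connection to existing literature}\label{sec:lit}

For orthogonal signals the boundary is classical, see Burnashev and Begmatov \cite{bb} and the monograph of Ingster and Suslina \cite{is}. D\"umbgen and Spokoiny \cite[Lemma 6.2]{ds} obtain the required convergence $\E_0|L-1|\to0$ from the weak law of large numbers for independent triangular arrays. The proof in \cite{pwm} allows negative correlations. It chooses a sequence of truncation levels, verifies an integrability condition at these levels and applies a weak law for dependent arrays due to Wang and Hu \cite[Theorem 3.2]{wh}. A derivation from \cite[Proposition 4.10 and Lemma 7.2]{is} is also mentioned there.

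The shortest earlier method that we know to give a self-contained proof is the truncated second moment method, see \cite{is,bi}, and \cite{gm,npw} for recent versions. One multiplies each $L_k$ by the indicator that it stays below some level. One then estimates the mean of the modified mixture, the diagonal part of its second moment, and the cross terms. The level has to be high enough for the first estimate and low enough for the second. Inequality \eqref{eq:intro} is a relative of this method in which the balancing step has disappeared. The cap is the same for every problem, and there is no lost mass to estimate. Apart from the cross terms, only convergence in probability of one random variable is needed, and the lower bound uses no Gaussian tail estimate.

Several ingredients are not ours. The scan test, the uniform prior on a non-positively correlated subset and the counting argument for Corollary \ref{cor:boundary} are as in \cite{pwm}. Passing to $\Prob_k$ and separating the $k$th summand from the others is the size-biasing device of Lyons, Pemantle and Peres \cite{lpp}. It also appears, with a logarithm in place of our cap, in Hayashi's bounds for channel resolvability \cite{hayashi}. Our contribution is to combine this device with the identity behind \eqref{eq:intro}. We know of no earlier use of that identity for this purpose, although it is elementary enough to have been noticed before. Finally, Arias-Castro, Cand\`es and Plan \cite[Theorem 2]{acp} obtain the sharp constant for weakly correlated real designs, which is the closest precedent for the extension in Section \ref{sec:frames}.

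\subsection{Outline}

Section \ref{sec:prelim} fixes the model and the terminology. The results are stated in Section \ref{sec:results} and discussed in Section \ref{sec:discussion}. Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Detailed model assumptions}

Let $\Y$ be separable with orthonormal basis $(e_i)$. Model \eqref{eq:model} means that we observe
\[
Y_\sigma(h)=\langle Af,h\rangle_\Y+\sigma\xi(h),\qquad \xi(h)=\sum_i\xi_i\langle e_i,h\rangle_\Y,\qquad h\in\Y .
\]
The $\xi_i$ are independent. In the real case they are standard normal, and in the complex case they have independent standard normal real and imaginary parts. This is the normalization of \cite[Section 2.1]{pwm}. For a unit vector $h$, the variable $\xi(h)$ has the law of $\xi_1$. In both cases, therefore, $\Re\xi(h)\sim\mathcal N(0,1)$ and
\begin{equation}\label{eq:tail}
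\Prob(|\xi(h)|\ge s)\le e^{-s^2/2},\qquad s\ge0 .
\end{equation}
This is the usual normal tail bound in the real case and an equality in the complex case.

\subsection{Notation}

We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. Limits are taken as $\sigma\to0$, and $Z$ denotes a standard normal variable. Set
\[
t=\frac{\mu_\sigma}{\sigma},\qquad g_k=\frac{Au_k}{\Vert Au_k\Vert_\Y},\qquad \rho_{kl}=\Re\langle g_k,g_l\rangle_\Y,\qquad T_k=\frac{Y_\sigma(g_k)}{\sigma}.
\]
Let $\Prob_f$ be the law of the data for the signal $f$. For $k\in I_\sigma$ we write $\Prob_k$ when $f=\mu_\sigma u_k/\Vert Au_k\Vert_\Y$; the index $0$ is reserved for $f=0$. In an orthonormal basis containing $g_k$, the laws $\Prob_k$ and $\Prob_0$ differ by a shift of one real coordinate. Moreover, $\Re T_l\sim\mathcal N(t\rho_{kl},1)$ under $\Prob_k$. Hence
\begin{equation}\label{eq:lr}
L_k:=\frac{d\Prob_k}{d\Prob_0}=\exp\left(t\,\Re T_k-\frac{t^2}{2}\right)\qquad\text{and}\qquad \E_kL_l=e^{t^2\rho_{kl}} .
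\end{equation}

\subsection{Testing and distinguishability}

A test $\phi$ is a measurable function of the data with values in $\{0,1\}$, where $1$ means rejection of $H_0$. The minimax sum of error probabilities for \eqref{eq:problem} is
\[
\gamma_\sigma=\gamma_\sigma(\mu_\sigma)=\inf_\phi\Bigl[\Prob_0(\phi=1)+\sup_{f\in\mathcal F_\sigma(\mu_\sigma)}\Prob_f(\phi=0)\Bigr].
\]
It lies in $[0,1]$ and is non-increasing in $\mu_\sigma$. The hypotheses are \textit{distinguishable} if $\gamma_\sigma\to0$ and \textit{indistinguishable} if $\gamma_\sigma\to1$. We call $b_\sigma$ the \textit{detection boundary}, and write $\mu_\sigma^*\asymp b_\sigma$, if there are $\eta_\sigma\to0$ such that
\[
\gamma_\sigma\bigl((1+\eta_\sigma)b_\sigma\bigr)\to0\qquad\text{and}\qquad\gamma_\sigma\bigl((1-\eta_\sigma)b_\sigma\bigr)\to1 .
\]

\section{Results}\label{sec:results}

The first three statements are those of \cite{pwm} and carry the same numbers as there.

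\subsection{An upper bound for the detection boundary}

\begin{theorem}\label{thm:upper}
If $\mu_\sigma/\sigma-\sqrt{2\log N_\sigma}\to\infty$, then $\gamma_\sigma\to0$. In particular, this holds if
\[
\mu_\sigma\ge(1+\varepsilon_\sigma)\sqrt{2\sigma^2\log N_\sigma}\qquad\text{with}\qquad\varepsilon_\sigma\sqrt{\log N_\sigma}\to\infty .
\]
\end{theorem}

\subsection{A lower bound for the detection boundary}

\begin{theorem}\label{thm:lower}
Let $N_\sigma^*$ be the largest size of a set $S\subseteq I_\sigma$ such that $\rho_{kl}\le0$ for all distinct $k,l\in S$. If $\sqrt{2\log N_\sigma^*}-\mu_\sigma/\sigma\to\infty$, then $\gamma_\sigma\to1$. In particular, this holds if
\[
\mu_\sigma\le(1-\varepsilon_\sigma)\sqrt{2\sigma^2\log N_\sigma^*}\qquad\text{with}\qquad\varepsilon_\sigma\sqrt{\log N_\sigma^*}\to\infty .
\]
\end{theorem}

\paragraph{Remark:} In \cite{pwm} the two displayed conditions on $\mu_\sigma$ are written with the symbols $\succsim$ and $\precsim$. We read them as inequalities for small $\sigma$, which is how the proofs there use them. They cannot be read as conditions on the limit of the ratio alone. For orthogonal $g_k$, the choice $\mu_\sigma=\sqrt{2\sigma^2\log N_\sigma}$ would then satisfy both.

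\subsection{The detection boundary}

\begin{corol}\label{cor:boundary}
Let $M_\sigma=\max_{k\in I_\sigma}\#\{l\in I_\sigma:\rho_{kl}>0\}$. If $N_\sigma\to\infty$ and $\log M_\sigma=o(\log N_\sigma)$, then $\mu_\sigma^*\asymp\sqrt{2\sigma^2\log N_\sigma}$.
\end{corol}

The hypothesis in \cite{pwm} requires $M_\sigma N_\sigma^{-\varepsilon_\sigma}\to0$ with $\varepsilon_\sigma\to0$, and so implies ours. Singular functions of $A$, and all other systems with orthogonal images, have $M_\sigma=1$.

\subsection{Frame decompositions}\label{sec:frames}

The number $M_\sigma$ counts every positive correlation, however small. As noted in the discussion in \cite{pwm}, Corollary \ref{cor:boundary} does not in general apply to wavelets on several scales. Inequality \eqref{eq:intro} allows us to replace $M_\sigma$ by
\[
B_\sigma=\frac1{N_\sigma}\sum_{k,l\in I_\sigma}(\rho_{kl}^+)^2,\qquad\text{which satisfies}\qquad 1\le B_\sigma\le M_\sigma .
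\]
This extension is not needed for the results above.

\begin{theorem}\label{thm:frames}
If $d:=\sqrt{2\log N_\sigma}-\mu_\sigma/\sigma\ge0$, then
\[
(1-\gamma_\sigma)^2\le128\,B_\sigma e^{-d^2/2}+8\,B_\sigma^{1/2}N_\sigma^{-1/4}.
\]
In particular, $\mu_\sigma^*\asymp\sqrt{2\sigma^2\log N_\sigma}$ whenever $N_\sigma\to\infty$ and $\log B_\sigma=o(\log N_\sigma)$.
\end{theorem}

\paragraph{Example:} Suppose that there are non-zero scalars $\lambda_k$ such that the vectors $\tilde v_k=\lambda_k^{-1}Au_k$ form a Riesz sequence, that is,
\[
C_1\sum_k|a_k|^2\le\Bigl\Vert\sum_ka_k\tilde v_k\Bigr\Vert_\Y^2\le C_2\sum_k|a_k|^2\qquad\text{for all }(a_k)\in\ell^2,
\]
with $C_1,C_2>0$. This is the case for a wavelet-vaguelette decomposition \cite{donoho}. The left inequality gives $\Vert\tilde v_l\Vert_\Y^2\ge C_1$. The right one gives $\sum_l|\langle g_k,\tilde v_l\rangle_\Y|^2\le C_2$ by duality. Hence $B_\sigma\le C_2/C_1$. For any sets $I_\sigma$ with $N_\sigma\to\infty$, whatever scales they contain, Theorem \ref{thm:lower} thus holds with $N_\sigma$ in place of $N_\sigma^*$.

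\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:lower} works because the cap is both subadditive and bounded. The $\chi^2$ and Kullback--Leibler divergences allow the same separation of the $k$th summand, but they lead to $\E_k[L_k/n]$ and $\E_k\log(1+L_k/n)$. The first equals $e^{t^2}/n$ and loses the constant. The second retains the constant, but need not vanish when $\sqrt{2\log n}-t$ diverges slowly. For a bounded function, convergence of $L_k/n$ in probability is enough.

Gaussianity plays only a small role in the lower bound. The argument applies to any likelihood ratios such that $\E_0[L_kL_l]\le1$ for $k\ne l$ and $L_k/n\to0$ in $\Prob_k$-probability, uniformly in $k$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $c=\sqrt{2\log N_\sigma}$ and $s=(t-c)/2$, so that $s\to\infty$. Reject $H_0$ if $\max_{k\in I_\sigma}|T_k|>c+s$. Once $s\ge0$, the type I error is at most $N_\sigma e^{-(c+s)^2/2}\le e^{-s^2/2}$ by \eqref{eq:tail}. If $Af=\delta g_k$ with $|\delta|\ge\mu_\sigma$, then $|T_k|\ge c+2s-|\xi(g_k)|$, so acceptance forces $|\xi(g_k)|\ge s$. Hence $\gamma_\sigma\le2e^{-s^2/2}\to0$.
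\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a set $S$ as in the statement, of size $n=N_\sigma^*$, and put $L=\frac1n\sum_{k\in S}L_k$. Since $L\ge0$, every test $\phi$ satisfies
\[
1-\Prob_0(\phi=1)-\frac1n\sum_{k\in S}\Prob_k(\phi=0)=\E_0\bigl[(1-\phi)(1-L)\bigr]\le\E_0\bigl[|1-L|\wedge1\bigr].
\]
For $x\ge0$ we have
\[
(1-x)^2\wedge1=x(x\wedge2)-2x+1,
\]
because both sides equal $(1-x)^2$ if $x\le2$, and both equal $1$ otherwise. The Cauchy--Schwarz inequality and $\E_0L=1$ now give
\begin{equation}\label{eq:key}
(1-\gamma_\sigma)^2\le\E_0\bigl[(1-L)^2\wedge1\bigr]=\E_0\bigl[L(L\wedge2)\bigr]-1=\frac1n\sum_{k\in S}\E_k[L\wedge2]-1 .
\end{equation}
For $k\in S$ we use
\[
L\wedge2\le\Bigl(\frac{L_k}{n}\wedge2\Bigr)+\frac1n\sum_{l\in S\setminus\{k\}}L_l .
\]
By \eqref{eq:lr} and $\rho_{kl}\le0$, the last term has mean at most $1$ under $\Prob_k$. Put $d=\sqrt{2\log n}-t$, so that $n=e^{(t+d)^2/2}$. Under $\Prob_k$ the variable $\Re T_k$ has the law of $t+Z$, so $L_k/n$ has the law of $e^{t(Z-d)-d^2/2}$. Therefore
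\[
(1-\gamma_\sigma)^2\le\E\bigl[e^{t(Z-d)-d^2/2}\wedge2\bigr].
\]
Since $t\ge0$ and $d\to\infty$, the integrand tends to $0$ for each value of $Z$. Bounded convergence yields $\gamma_\sigma\to1$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor:boundary}]
Let $S$ be as above. Every $l\in I_\sigma$ has $\rho_{kl}>0$ for some $k\in S$: for $l\in S$ take $k=l$, and any other $l$ could otherwise be added to $S$. Hence $N_\sigma^*\le N_\sigma\le M_\sigma N_\sigma^*$, and $\log N_\sigma^*/\log N_\sigma\to1$. Theorems \ref{thm:upper} and \ref{thm:lower} apply, respectively, to the amplitudes
\[
\sigma\bigl(\sqrt{2\log N_\sigma}+(\log N_\sigma)^{1/4}\bigr)\qquad\text{and}\qquad\sigma\bigl(\sqrt{2\log N_\sigma^*}-(\log N_\sigma)^{1/4}\bigr).
\]
Both are $(1+o(1))\sqrt{2\sigma^2\log N_\sigma}$, and $\gamma_\sigma$ is monotone in the amplitude.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frames}]
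Write $N=N_\sigma$ and $B=B_\sigma$. The derivation of \eqref{eq:key} did not use the signs of the $\rho_{kl}$, so we may take $S=I_\sigma$ there. Since $x\mapsto x\wedge2$ is subadditive on $[0,\infty)$,
\[
(1-\gamma_\sigma)^2\le\frac1N\sum_{k,l\in I_\sigma}q_{kl}-1,\qquad q_{kl}:=\E_k\Bigl[\frac{L_l}{N}\wedge2\Bigr].
\]
At most $64BN$ pairs $(k,l)$ have $\rho_{kl}>1/8$. For these we use that $\Re T_l$ has, under $\Prob_k$, the law of $t\rho_{kl}+Z\le t+Z$. With \eqref{eq:tail} this gives
\[
q_{kl}\le\E\bigl[e^{t(Z-d)-d^2/2}\wedge2\bigr]\le e^{-d^2/2}+2\,\Prob(Z>d)\le2e^{-d^2/2}.
\]
For the other pairs, \eqref{eq:lr}, the bound $t^2\le2\log N$ and the convexity of $r\mapsto N^{2r}$ on $[0,1/8]$ give
\[
Nq_{kl}\le e^{t^2\rho_{kl}}\le N^{2\rho_{kl}^+}\le1+8N^{1/4}\rho_{kl}^+ .
\]
By the Cauchy--Schwarz inequality, $N^{-2}\sum_{k,l}\rho_{kl}^+\le(B/N)^{1/2}$. Adding the two contributions, we obtain
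\[
(1-\gamma_\sigma)^2\le128Be^{-d^2/2}+8N^{1/4}(B/N)^{1/2},
\]
which is the stated bound. If $N\to\infty$ and $\log B=o(\log N)$, choose the amplitude for which $d=\sqrt{2\log B}+(\log N)^{1/4}$. Then $d=o(\sqrt{\log N})$ and both terms tend to zero. Theorem \ref{thm:upper} supplies the matching upper bound.
\end{proof}

\end{document}
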